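\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[2]{\|#1\|_{#2}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Uu}{\mathcal{U}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\PM}{(\mathrm{P}_M)}
\def\eps{\varepsilon}

\title{Constraint preserving finite element approximation\\ in negative Sobolev norms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how well a function on a $d$-dimensional polytope with values in a closed convex set $K\subset\R^m$ can be approximated in $H^{-s}$ by finite element functions of degree $p$ with values in the same set. For $p+1>d/2$ and $0<s\le p+1$, we show that the unconstrained error bound $h^{p+1+s}\norm{u}{H^{p+1}}$ remains valid on all shape regular meshes if and only if $s<s_*(K)$. The threshold takes four values. It is $\infty$ for affine subspaces, $5/2$ for the other polyhedral cones, $3/2$ for the remaining polyhedra, and $0$ for all other convex sets. As an application, we construct the constraint preserving approximation in $H^{-1/2}(\Gamma)$ that was asked for by Karkulik in Dirichlet boundary control.
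\end{abstract}

\section{Introduction}
This work deals with finite element approximation under pointwise constraints. Given a bounded Lipschitz polytope $\Omega\subset\R^d$, a closed convex set $K\subset\R^m$, and a function $u:\Omega\to K$, we look for a finite element function $w_h$ of degree $p$ such that
\begin{subequations}\label{eq:problem}
\begin{align}
 w_h(x)&\in K\quad\text{for all }x\in\Omega,\label{eq:problem:con}\\
 \norm{u-w_h}{H^{-s}(\Omega)}&\le C h^{p+1+s}\norm{u}{H^{p+1}(\Omega)},\label{eq:problem:est}
\end{align}
\end{subequations}
with $C$ independent of $u$ and of the mesh size $h$. Without the constraint, the $L_2$ projection satisfies~\eqref{eq:problem:est} for $0\le s\le p+1$. The two requirements meet in Falk's estimate for variational inequalities~\cite{Falk}, where the error of an admissible comparison function is tested with the Lagrange multiplier. They also meet whenever a bound preserving method is expected to keep the superconvergence of Galerkin methods for smooth functionals.

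Our starting point is Karkulik's analysis~\cite{Kar} of Dirichlet boundary control in the energy space with box constraints on $\Gamma=\partial\Omega$. His error bound contains the square root of a negative norm on $\Gamma$. To turn it into a rate, he asks in~\cite[Remark~5]{Kar} for an approximation which respects the bounds and has the optimal order in both $H^1(\Omega)$ and $H^{-1/2}(\Gamma)$.

Three lines of earlier work are relevant. The first concerns positive linear operators. Carstensen's interpolant~\cite{Car} preserves convex constraints and gains one order in $H^{-1}$, but in general it reproduces only constants. Nochetto and Wahlbin~\cite{NW} showed that positive linear operators are subject to severe restrictions in accuracy. Such results say nothing about nonlinear constructions. The second line is approximation with restricted range, cf.~\cite{Bea,Des,KS}, which treats scalar bounds in Lebesgue norms and Sobolev norms of positive order. In the related analysis of positivity preserving discretizations, an Aubin--Nitsche lemma was recently obtained in~\cite{BCF} for $d=p=1$. The third line is the scaling limiter of Liu and Osher~\cite{LO} and Zhang and Shu~\cite{ZS}, which contracts a polynomial towards its mean value. For scalar bounds it retains the order of accuracy~\cite{Zha}, and for discontinuous elements this gives a gain of one order in $H^{-1}$. For systems it may lose accuracy near $\partial K$, cf.~\cite{Zha,JL} and the survey~\cite{WZS}.

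We determine, for every closed convex set $K$, the range of $s$ in which~\eqref{eq:problem} can be achieved, assuming $p+1>d/2$. A one-sided bound allows exactly $s<5/2$, and a two-sided bound allows exactly $s<3/2$, however large $p$ is. The same numbers govern all polyhedral cones and all other polyhedra, respectively, apart from affine subspaces. If $K$ is not a polyhedron, no $s>0$ is possible. This covers bounds on the Euclidean norm of a vector-valued control and semidefiniteness constraints. Since the lower bounds concern the best approximation, they apply to all linear and nonlinear methods that satisfy~\eqref{eq:problem:con}.

For the upper bounds, a separation argument allows $w_h$ to depend on the test function. Locally, a constraint either leaves enough room to match moments, or it is nearly active. A similar case distinction is used for contact problems by Drouet and Hild~\cite{DH}. In the nearly active directions we give the error a favourable sign. This fails only near zeros of the test function, and for cones only near double zeros. Those regions are controlled by the truncation theorem of Bourdaud and Meyer~\cite{BM} and Oswald~\cite{Osw}, applied to the test function or to its derivatives. The result for general convex sets rests on an anisotropic blow-up of $K$. It characterizes polyhedra by a stability property, as does the classical theorem of Walkup and Wets~\cite{WW} in a different setting.

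\section{Problem statement and main results}
\subsection{Notation}
Let $\Tt_h$ be a conforming, shape regular simplicial mesh of $\Omega$ with maximal element diameter $h$. Quasi-uniformity is not assumed. For $p\ge1$, let $\PP_p$ denote the polynomials of degree at most $p$, let $\Pp^p(\Tt_h)$ denote the piecewise polynomials, and let $\Ss^p(\Tt_h)$ denote the continuous ones. The nodal interpolants onto $\Ss^p(\Tt_h)$ and $\Ss^1(\Tt_h)$ are $I_h$ and $I_h^1$. The set $K\subset\R^m$ is nonempty, closed and convex. The subscript ``$\ad$'' indicates $\R^m$-valued functions with values in $K$. For $s\ge 0$ we set
\[
 \norm{v}{H^{-s}(\Omega)}:=\sup\bigl\{(v,\phi)_\Omega \mid \phi\in C_c^\infty(\Omega)^m,\ \norm{\phi}{H^s(\R^d)}\le1\bigr\}.
\]
By $\Uu_n$ we denote the uniform Kuhn triangulation of $\Omega_0:=(0,1)^d$ based on cubes of side $1/n$. For these meshes we write $h=1/n$. Constants hidden in $\lesssim$ may depend on $\Omega$, $K$, $p$, the Sobolev indices and the shape regularity. We write $\psi_+=\max\{\psi,0\}$.

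A \emph{polyhedron} is an intersection of finitely many closed half-spaces. It is a \emph{polyhedral cone} if it is a cone with respect to some apex, not necessarily the origin. Define
\[
 s_*(K):=\begin{cases}
 \infty&\text{if $K$ is an affine subspace,}\\
 5/2&\text{if $K$ is a polyhedral cone, but not an affine subspace,}\\
 3/2&\text{if $K$ is a polyhedron, but not a cone,}\\
 0&\text{if $K$ is not a polyhedron.}
 \end{cases}
\]

\subsection{The threshold}
Our main result reads as follows. Its condition on $p$ always holds for $d\le3$.

\begin{theorem}\label{thm:main}
Let $p+1>d/2$ and $0<s\le p+1$, and consider the estimate
\begin{align}\label{eq:main}
 \inf_{w_h\in\Ss^p_\ad(\Tt_h)}\norm{u-w_h}{H^{-s}(\Omega)}\lesssim h^{p+1+s}\norm{u}{H^{p+1}(\Omega)}\quad\text{for all }u\in H^{p+1}_\ad(\Omega).
\end{align}
If $s<s_*(K)$, it holds for every Lipschitz polytope and every shape regular family of meshes. If $s\ge s_*(K)$, it fails for the meshes $\Uu_n$ of $\Omega_0$, even if $u$ is restricted to smooth functions and $\Ss^p_\ad$ is replaced by $\Pp^p_\ad$.
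\end{theorem}

For polyhedra we can treat other smoothness indices, and several norms at once.

\begin{theorem}\label{thm:upper}
Let $K$ be a polyhedron, let $k>d/2$ be an integer, and set $r:=\min\{k,p+1\}$. Let $0\le t\le s\le p+1$ and $t<s_*(K)$. For every $u\in H^k_\ad(\Omega)$ there is $w_h\in\Ss^p_\ad(\Tt_h)$ with
\begin{align}
 \norm{u-w_h}{L_2(\Omega)}+h\norm{\nabla(u-w_h)}{L_2(\Omega)}&\lesssim h^r\norm{u}{H^k(\Omega)},\label{eq:upper:pos}\\
 \norm{u-w_h}{H^{-s}(\Omega)}&\lesssim (h^{r+s}+h^{k+t})\norm{u}{H^k(\Omega)}.\label{eq:upper:neg}
\end{align}
\end{theorem}

The first term in~\eqref{eq:upper:neg} is the unconstrained order. The second term is due to the constraint, and its exponent cannot be raised beyond $k+s_*(K)$.

\begin{theorem}\label{thm:lower}
\begin{itemize}
\item[(i)] Let $K$ be a polyhedron with $s_*:=s_*(K)<\infty$, and let $k\ge1$ be an integer. For every large odd $n$ there is a smooth, nonconstant $u:\overline{\Omega}_0\to K$ such that, for all $w_h\in\Pp^p_\ad(\Uu_n)$ and each fixed $s\ge0$,
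\begin{align*}
 \norm{u-w_h}{H^{-s}(\Omega_0)}&\gtrsim h^{k+s_*}\norm{u}{H^k(\Omega_0)},\\
 \norm{u-w_h}{H^{-s_*}(\Omega_0)}&\gtrsim |\log h|^{1/2}h^{k+s_*}\norm{u}{H^k(\Omega_0)}.
\end{align*}
\item[(ii)] Suppose that $K$ has interior points and that, in suitable coordinates, part of $\partial K$ is the graph of a smooth, nonaffine convex function on a ball in $\R^{m-1}$. Then there are a smooth $u:\overline\Omega_0\to K$ and $\phi\in C_c^\infty(\Omega_0)^m$ such that every sequence $w_h\in\Pp^p_\ad(\Uu_n)$ with $\norm{u-w_h}{L_2(\Omega_0)}=\OO(h^{p+1})$ satisfies
\[
 \liminf_{h\to0}h^{-(p+1)}(w_h-u,\phi)_{\Omega_0}>0 .
\]
\end{itemize}
\end{theorem}

\begin{remark}
For a fixed smooth $u$ and a polyhedron $K$, Theorem~\ref{thm:upper} gives the full order $h^{2p+2}$ in $H^{-(p+1)}(\Omega)$. The thresholds $3/2$ and $5/2$ thus measure the additional smoothness which the constraint costs. For a ball in $\R^m$, $m\ge2$, Theorem~\ref{thm:lower}(ii) shows that additional smoothness does not help. We point out that Theorem~\ref{thm:upper} is an existence result and does not provide a local operator.
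\end{remark}

\subsection{Application to Dirichlet boundary control}
For the question from~\cite{Kar} there is an explicit construction, which is local on $\Gamma$. Recall that $w_h\in\Ss^1(\Tt_h)^m$ is \emph{discrete harmonic} if $(\nabla w_h,\nabla v_h)_\Omega=0$ for all $v_h\in\Ss^1(\Tt_h)^m$ vanishing on $\Gamma$.

\begin{theorem}\label{thm:control}
Let $d\in\{2,3\}$, let $K$ be a polyhedron, and let $u\in H^2(\Omega)^m$ be harmonic with boundary values in $K$. Then there is a discrete harmonic $w_h\in\Ss^1(\Tt_h)^m$ with boundary values in $K$ such that
\[
 \norm{u-w_h}{H^1(\Omega)}\lesssim h|u|_{H^2(\Omega)},\qquad
 \norm{u-w_h}{H^{-t}(\Gamma)}\lesssim h^{3/2+t}|u|_{H^2(\Omega)}\quad(0\le t\le1).
\]
\end{theorem}

For $K=[a,b]$ this gives $\norm{u-w_h}{H^1(\Omega)}+\norm{u-w_h}{H^{-1/2}(\Gamma)}^{1/2}=\OO(h)$, as required in~\cite[Remark~5]{Kar}. Under the assumptions of~\cite[Theorem~4]{Kar}, namely a convex polygon and an optimal state in $H^2(\Omega)$, the error bound of that theorem becomes $\OO(h^{1-\eps})$ for every $\eps>0$. Energy norm rates for related discretizations are already known by other arguments~\cite{OPS,GS}.

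\section{Analysis of polyhedral constraints}
In this section $K=\{y\mid \ell_i(y)\ge0,\ i=1,\dots,N\}$, with affine functions $\ell_i$ whose gradients $a_i$ have unit length. If $K$ is a cone, we choose all $\ell_i$ to vanish at an apex $y_0$.

\subsection{Successive scaling}
The next lemma is a variant of the scaling limiter. It treats one constraint at a time, and contracts only in the directions normal to the constraints treated so far.

\begin{lemma}\label{lem:scale}
Let $X$ be a linear space of real functions on a probability space. Assume that $X$ contains the constants and that $\sup g\le\kappa\operatorname{mean}(g)$ for all nonnegative $g\in X$. Let $a_1,\dots,a_N$ be vectors in a Euclidean space $V$. Let $\sigma_i\ge0$ and $\tau_i>0$ be such that $\tau_i$ and $\sigma_i/\tau_i$ are nondecreasing in $i$. Suppose that $R^0$ is $V$-valued with components in $X$, has mean zero, and satisfies $\sigma_i+a_i\cdot R^0\ge-\tau_i$ for all $i$. Then there is a $V$-valued $R$ with components in $X$ and mean zero such that
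\[
 \sigma_i+a_i\cdot R\ge0,\qquad |a_i\cdot(R-R^0)|\le C\tau_i\quad\text{for all }i,\qquad |R-R^0|\le C\tau_N .
\]
The constant $C$ depends only on $\kappa$ and the vectors $a_i$.
\end{lemma}
\begin{proof}
Assume that $R^{i-1}$ has mean zero, satisfies the first $i-1$ constraints, and fulfills $|a_l\cdot(R^{i-1}-R^0)|\le(c-1)\tau_l$ for all $l$, with some $c\ge1$. Then $\sigma_l+c\tau_l+a_l\cdot R^{i-1}\ge0$, and hence $|a_l\cdot R^{i-1}|\le\kappa(\sigma_l+c\tau_l)$. Let $\Pi^i$ be the orthogonal projection onto the span of $a_1,\dots,a_i$, and set
\[
 R^i:=R^{i-1}-\theta\,\Pi^iR^{i-1},\qquad \theta:=\frac{c\tau_i}{\sigma_i+c\tau_i}.
\]
For $l\le i$ we have $a_l\cdot R^i=(1-\theta)a_l\cdot R^{i-1}$, so $R^i$ satisfies the first $i$ constraints. For these $l$, we have $\theta\le c\tau_l/(\sigma_l+c\tau_l)$, and therefore $|a_l\cdot(R^i-R^{i-1})|\le\kappa c\tau_l$. It follows that $|R^i-R^{i-1}|\le C\kappa c\tau_i$, which also gives the required bound for $l>i$. We take $R:=R^N$.
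\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:control}]
For a boundary face $F$ of an element $T_F$, set $\delta_F:=h_F^{2-d/2}|u|_{H^2(T_F)}$, where $h_F$ is the diameter of $F$. Then $|u-I_h^1u|\lesssim\delta_F$ on $F$ and $\sum_F|F|\delta_F^2\lesssim h^3|u|^2_{H^2(\Omega)}$. Let $\bar u_F\in K$ be the mean of $u$ on $F$. We apply Lemma~\ref{lem:scale} to $I_h^1u|_F$ minus its mean, with $\sigma_i=\ell_i(\bar u_F)$ sorted by size and all $\tau_i$ equal to one multiple of $\delta_F$. This yields an affine $Q_F:F\to K$ with mean $\bar u_F$ and $|u-Q_F|\lesssim\delta_F$. If $\delta_F=0$, we take $Q_F=u$. For the boundary vertices $z$, with hat functions $\lambda_z$, define
\[
 g_z:=\frac{\sum_{F\ni z}|F|Q_F(z)}{\sum_{F\ni z}|F|}\in K,\qquad g_h:=\sum_z g_z\lambda_z .
\]
Then $|u(z)-g_z|\lesssim\max_{F\ni z}\delta_F$, and on $\Gamma$ we have
\[
 u-g_h=\sum_F(u-Q_F)1_F+\sum_z\Bigl(\sum_{F\ni z}(Q_F(z)-g_z)\lambda_z1_F\Bigr).
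\]
Every term of the two outer sums has integral zero, because $\int_F\lambda_z=|F|/d$. The bound for $t=0$ is immediate. The bound for $t=1$ follows from the Poincar\'e inequality on faces and vertex patches, and interpolation gives the others.

Let $v_h\in\Ss^1(\Tt_h)^m$ coincide with $g_h$ on $\Gamma$ and with $u$ at interior vertices. Since $\sum_Fh_F^{d-2}\delta_F^2\lesssim h^2|u|_{H^2(\Omega)}^2$, we have $\norm{u-v_h}{H^1(\Omega)}\lesssim h|u|_{H^2(\Omega)}$. The discrete harmonic extension $w_h$ of $g_h$ satisfies $\norm{\nabla(u-w_h)}{L_2(\Omega)}\le\norm{\nabla(u-v_h)}{L_2(\Omega)}$ by Galerkin orthogonality. Friedrichs' inequality for $w_h-v_h$ completes the proof.
\end{proof}

\subsection{One-sided estimates for test functions}
We work on the scale $H:=Lh$, where the large constant $L$ is fixed later. There are $c_\Omega>0$ and $H_0\in(0,1]$ such that, for $H\le H_0$ and $L\ge1/c_\Omega$, we have balls $B_j=B(x_j,H)$, disjoint balls $B_j^0=B(x_j,c_\Omega H)\subset\Omega$, and nonnegative $\chi_j\in\Ss^1(\Tt_h)$ with
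\[
 \sum_j\chi_j=1,\qquad\chi_j=1\text{ on }B_j^0,\qquad \operatorname{supp}\chi_j\subset B_j,\qquad|\nabla\chi_j|\lesssim H^{-1}.
\]
Indeed, take a maximal family of disjoint balls $3B_j^0\subset\Omega$. For small $c_\Omega$, the cone condition shows that the balls $\frac14B_j$ cover $\overline\Omega$. We apply $I_h^1$ to a smooth partition of unity which is subordinate to $\frac12B_j$ and equals one on $2B_j^0$. The balls $4B_j$ have bounded overlap.

Let $E_{n,j}(\psi):=\norm{\psi-\pi_j}{L_2(4B_j)}$, where $\pi_j$ is the $L_2(4B_j)$ projection of $\psi$ onto $\PP_n$. The Bramble--Hilbert lemma and interpolation give
\begin{align}\label{eq:bh}
 \sum_jE_{n,j}(\psi)^2\lesssim H^{2t}\norm{\psi}{H^t(\R^d)}^2\qquad(0\le t\le n+1).
\end{align}
For $1\le t\le n+1$ the same bound holds for $H^2\sum_j\norm{\nabla(\psi-\pi_j)}{L_2(4B_j)}^2$. We also use the truncation theorem~\cite{BM,Osw}, which states that real-valued functions satisfy
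\begin{align}\label{eq:bm}
 \norm{\psi_+}{H^t(\R^d)}\lesssim\norm{\psi}{H^t(\R^d)}\qquad(0\le t<3/2).
\end{align}

\begin{lemma}\label{lem:sign}
Let $\psi\in C_c^\infty(\Omega)$ and $0\le t<5/2$, and let $L$ be sufficiently large. There are numbers $\eta_j\ge0$ with $\sum_j\eta_j^2\lesssim H^{2t}\norm{\psi}{H^t(\R^d)}^2$ such that the following holds, with constants independent of $L$.
\begin{itemize}
\item[(i)] If $t<3/2$, then $\int_{B_j}\psi_+\lesssim H^{d/2}\eta_j$ whenever $\int_{B_j}\psi\le0$.
\item[(ii)] If $t\ge3/2$, then for every $j$ there is a nonnegative $\gamma_j\in\Ss^1(\Tt_h)$, supported in $4B_j$, with $\gamma_j+H|\nabla\gamma_j|\lesssim1$ and
\[
 \int_{B_j}\psi_+-\int_\Omega\gamma_j\psi\lesssim H^{d/2}\eta_j .
\]
\end{itemize}
\end{lemma}
\begin{proof}
In case (i) we set $\eta_j:=E_{1,j}(\psi)+E_{1,j}(\psi_+)$. In case (ii) we let $\pi_j$ be the projection onto $\PP_2$ and set
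\[
 \eta_j:=E_{2,j}(\psi)+H\norm{\nabla(\psi-\pi_j)}{L_2(4B_j)}+H\sum_{l=1}^dE_{1,j}\bigl((\partial_l\psi)_+\bigr).
\]
The bound for $\sum_j\eta_j^2$ follows from~\eqref{eq:bh} and~\eqref{eq:bm}. We now rescale to $H=1$, omit $j$, and write $\|\cdot\|$ for the $L_2(4B)$ norm. If an affine function $\pi$ has a zero in $\overline B$ and $\pi_+$ is affine on $4B$, then $\pi=0$. By compactness,
\begin{align}\label{eq:kink}
 \|\pi\|\lesssim E_1(\pi_+)\quad\text{for all $\pi\in\PP_1$ with a zero in $\overline B$.}
\end{align}

(i) Choose $\pi\in\PP_1$ with $\int_B\pi=\int_B\psi\le0$ and $\|\psi-\pi\|\lesssim\eta$. If $\pi\le0$ on $B$, then $\psi_+\le|\psi-\pi|$ on $B$. Otherwise $\pi$ has a zero in $\overline B$, and~\eqref{eq:kink} gives $\|\pi\|\lesssim E_1(\psi_+)+\|\psi-\pi\|\lesssim\eta$. The claim follows in both cases.

(ii) If the quadratic polynomial $\pi$ is negative on $\overline B$, we take $\gamma=0$. For quadratic polynomials with $\max_{\overline B}\pi\ge0$ we claim that
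\[
 \|\pi\|\lesssim\norm{\pi_+}{L_2(2B)}+\sum_lE_1\bigl((\partial_l\pi)_+\bigr).
\]
If the right-hand side vanishes, then $\pi$ attains its maximum $0$ over $2B$ at a point of $\overline B$. Every $\partial_l\pi$ vanishes there, so~\eqref{eq:kink} yields $\nabla\pi=0$ and hence $\pi=0$. The claim follows by compactness. Consequently, $\|\pi\|\le c(\norm{\pi_+}{L_2(2B)}+\eta)$ for some $c>0$.

If $\|\pi\|\le2c\eta$, we again take $\gamma=0$. Otherwise $\norm{\pi_+}{L_2(2B)}\ge\|\pi\|/(2c)$. Let $\zeta\ge0$ be a cutoff function with $\zeta=1$ on $2B$ and support in $3B$, and put $\gamma^0:=I_h^1(\zeta\pi_+)/\|\pi\|$. On $\Omega$ this function differs from $\zeta\pi_+/\|\pi\|$ by $\OO(L^{-1})$. Since $\psi$ vanishes outside $\Omega$, we obtain for large $L$
\[
 \int_\Omega\gamma^0\psi\ge\frac1{\|\pi\|}\int_{\R^d}\zeta\pi_+\psi-\frac CL\|\psi\|\ge\frac{\|\pi\|}{8c^2}-C\eta .
\]
As $\int_B\psi_+\lesssim\|\pi\|+\eta$, a fixed multiple of $\gamma^0$ has the required properties.
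\end{proof}

\subsection{The upper bound}
We will use the following consequence of Carath\'eodory's theorem. If $y$ lies in the cone generated by a finite set $G$, then
\begin{align}\label{eq:cara}
 y=\sum_{e\in G}\beta_ee\quad\text{with }0\le\beta_e\le C_G|y|,
\end{align}
and the coefficients can be chosen measurably in $y$.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use two large constants, first fixing $\Lambda$ and then $L$. Until they are fixed, $\lesssim$ is independent of both, while $\lesssim_\Lambda$ may depend on $\Lambda$ but not on $L$. We may assume $u\ne0$. We may also assume $H\le H_0$, since on coarser meshes the mean value of $u$ satisfies the estimates. Fix $\phi\in C_c^\infty(\Omega)^m$ with $\norm{\phi}{H^s(\R^d)}\le1$. In Steps 1--5 we construct $w_h\in\Ss^p_\ad(\Tt_h)$, depending on $\phi$, which satisfies~\eqref{eq:upper:pos} and the one-sided bound
\begin{align}\label{eq:onesided}
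 (u-w_h,\phi)_\Omega\le C(h^{r+s}+h^{k+t})\norm{u}{H^k(\Omega)}.
\end{align}

\emph{Step 1: Nearly active constraints.}
Extend $u$ boundedly to $H^k(\R^d)^m$, without regard to the constraint. Let $\omega_j:=B_j\cap\Omega$, let $\bar u_j\in K$ be the mean of $u$ on $\omega_j$, and set
\[
 \sigma_{ij}:=\ell_i(\bar u_j),\qquad\mu:=H^{r-k}\ge1,\qquad
 \eps_j:=CH^{k-d/2}\max_le^{-|x_j-x_l|/H}\norm{u}{H^k(4B_l)}.
\]
Then $\eps_j\simeq\eps_l$ for intersecting balls, and
\begin{align}\label{eq:sum}
 \sum_jH^d\eps_j^2\lesssim H^{2k}\norm{u}{H^k(\Omega)}^2 .
\end{align}
Since $k>d/2$, for suitable $C$ there are $P_j\in\PP_{k-1}^m$ with mean $\bar u_j$ on $\omega_j$ such that, on $4B_j$,
\[
 |u-P_j|\le\eps_j,\qquad\norm{\nabla(u-P_j)}{L_2}\lesssim H^{d/2-1}\eps_j,\qquad H^{p+1}|D^{p+1}P_j|\lesssim\mu\eps_j .
\]
As $B_j^0\subset\omega_j$, a polynomial in $\PP_{k-1}$ which is nonnegative on $\omega_j$ is bounded in modulus on $4B_j$ by a multiple of its mean on $\omega_j$. Applying this to $\ell_i(P_j)+\eps_j$ gives
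\begin{align}\label{eq:slack}
 |\ell_i(u)|\lesssim\sigma_{ij}+\eps_j\quad\text{on }4B_j .
\end{align}
By the pigeonhole principle, we can choose $\delta_j\in\{\eps_j,\Lambda\eps_j,\dots,\Lambda^N\eps_j\}$ such that no $\sigma_{ij}$ lies in $(\delta_j,\Lambda\delta_j)$. Define
\[
 A_j:=\{i\mid\sigma_{ij}\le\delta_j\},\qquad V_j:=\{y\mid a_i\cdot y=0\text{ for }i\in A_j\},
\]
and let $\Pi_j$ be the orthogonal projection onto $V_j$. On $\omega_j$ we split
\[
 u=u_j^\perp+\Pi_j(u-\bar u_j),\qquad u_j^\perp:=\bar u_j+(1-\Pi_j)(u-\bar u_j).
\]
Since $|(1-\Pi_j)y|\lesssim\sum_{i\in A_j}|a_i\cdot y|$, estimate~\eqref{eq:slack} shows $|u_j^\perp-\bar u_j|\le c_0\delta_j$, with $c_0$ independent of $\Lambda$ and $L$. We have $\ell_i(u_j^\perp)=\ell_i(u)$ for $i\in A_j$, and $\ell_i(u_j^\perp)\ge(\Lambda-c_0)\delta_j$ otherwise. Thus $u_j^\perp$ has values in $K$ if $\Lambda\ge c_0$.

\emph{Step 2: The constrained directions.}
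We claim that there are points $q_j\in K$, functions $z_j:\omega_j\to V_j$, and functions $\gamma_j\in\Ss^1(\Tt_h)^m$ supported in $4B_j$, with $a_i\cdot\gamma_j\ge0$ for all $i$, such that
\begin{align}\label{eq:normal}
\begin{split}
 &|q_j-\bar u_j|+|z_j|+|\gamma_j|+H|\nabla\gamma_j|\lesssim\delta_j,\\
 &\bigl(\chi_j(u_j^\perp-q_j-z_j)-\gamma_j,\phi\bigr)_\Omega\lesssim H^{d/2}\delta_j\eta_j,\qquad\sum_j\eta_j^2\lesssim H^{2t}.
\end{split}
\end{align}
If $K$ is affine, then $u_j^\perp=\bar u_j$, and we take $q_j=\bar u_j$ and $z_j=\gamma_j=0$.

Suppose that $t<3/2$. Let $q_j$ maximize $y\mapsto y\cdot\int_{B_j}\phi$ on the polytope $K\cap(\bar u_j+[-c_0\delta_j,c_0\delta_j]^m)$, which contains the values of $u_j^\perp$. Its tangent cone at $q_j$ belongs to a finite list of polyhedral cones that depends only on the $a_i$. We fix a finite generating set for each cone in the list. The generators $e$ of the cone at $q_j$ satisfy $\int_{B_j}e\cdot\phi\le0$, and~\eqref{eq:cara} gives $(u_j^\perp-q_j)\cdot\phi\lesssim\delta_j\sum_e(e\cdot\phi)_+$. Lemma~\ref{lem:sign}(i) proves~\eqref{eq:normal} with $z_j=\gamma_j=0$.

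In the remaining case, $3/2\le t<5/2$ and $K-y_0$ is generated by a finite set $G$. Put $q_j:=y_0+\Pi_j(\bar u_j-y_0)$. Then $|q_j-\bar u_j|\lesssim\delta_j$ and $\ell_i(q_j)=0$ for $i\in A_j$, so $q_j\in K$ for large $\Lambda$. The values of $u_j^\perp-q_j=(1-\Pi_j)(u-y_0)$ lie in the cone generated by $(1-\Pi_j)G$. By~\eqref{eq:cara},
\[
 u_j^\perp-q_j=\sum_{e\in G}\beta_ee+z_j,\qquad z_j:=-\sum_{e\in G}\beta_e\Pi_je,\qquad0\le\beta_e\le c\delta_j .
\]
We obtain~\eqref{eq:normal} with $\gamma_j:=c\delta_j\sum_e\gamma_j^ee$, where $\gamma_j^e$ is given by Lemma~\ref{lem:sign}(ii) for $\psi=e\cdot\phi$.

\emph{Step 3: Local polynomials with a margin.}
For $i\notin A_j$ let $\tau_{ij}:=\min\{\sigma_{ij}/\Lambda,\mu\delta_j\}\ge\delta_j$. We introduce the norm
\[
 |y|_j:=\max\Bigl\{\frac{|y|}{\mu\delta_j},\ \max_{i\notin A_j}\frac{|a_i\cdot y|}{\tau_{ij}}\Bigr\}\le\frac{|y|}{\delta_j}.
\]
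Choose $c_1$ with $|q_j-\bar u_j|\le(c_1-1)\delta_j$, and assume $\Lambda\ge2c_1$. The polynomial $R_j^0:=\Pi_j(P_j-\bar u_j)$ has mean zero, and $|\bar u_j+R_j^0-u|\le(1+c_0)\delta_j$ on $\omega_j$. We apply Lemma~\ref{lem:scale} in $V_j$ to the vectors $\Pi_ja_i$, $i\notin A_j$, sorted by $\sigma_{ij}$. In place of $\sigma_i$ and $\tau_i$ we use $\sigma_{ij}-c_1\tau_{ij}$ and $(1+c_0+c_1)\tau_{ij}$. This yields a $V_j$-valued polynomial $R_j$ of mean zero with $|R_j-R_j^0|_j\lesssim1$. On $\omega_j$, the polynomial $Q_j:=q_j+R_j$ satisfies $|u-Q_j|_j\lesssim1$ and
\begin{align}\label{eq:margin}
 \ell_i(Q_j)=\ell_i(q_j)\ge0\quad(i\in A_j),\qquad\ell_i(Q_j)\ge\tau_{ij}\quad(i\notin A_j).
\end{align}
For $i\notin A_j$, the mean of $\ell_i(Q_j)$ lies in $[\sigma_{ij}/2,2\sigma_{ij}]$. In particular, $|\ell_i(Q_j)|\lesssim\sigma_{ij}$ on $B_j$.

\emph{Step 4: Gluing.}
Define
\[
 v_h:=\sum_jI_h(\chi_jQ_j),\qquad\rho_j:=I_h(\chi_jQ_j)-\chi_jQ_j,\qquad\rho:=\sum_j\rho_j .
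\]
For $g\in\PP_{k-1}$ we have the pointwise bound
\begin{align}\label{eq:product}
 |I_h(\chi_jg)-\chi_jg|\lesssim L^{-1}\chi_j\norm{g}{L_\infty(B_j)}.
\end{align}
To see this on an element $T$, it suffices to replace $\chi_j$ by a barycentric coordinate $\lambda$. The polynomial $I_h(\lambda g)-\lambda g$ vanishes on $\{\lambda=0\}$. Its quotient by $\lambda$ depends linearly on $g$ and vanishes for constant $g$. It is therefore bounded by a multiple of the oscillation of $g$ on $T$, which gives~\eqref{eq:product}. We conclude that $\rho_j$ is $V_j$-valued and that $|a_i\cdot\rho_j|\lesssim L^{-1}\chi_j\sigma_{ij}$ for all $i$.

Fix an element $T$. Let $J$ be the set of $j$ with $\chi_j|_T\ne0$, and let $A_T:=\bigcup_{j\in J}A_j$. For $j,l\in J$ we have $\delta_l\lesssim_\Lambda\delta_j$ and, by~\eqref{eq:slack}, $\sigma_{il}\lesssim\sigma_{ij}+\delta_j$. Writing $\sum_l\chi_lQ_l=P_j+\sum_l\chi_l(Q_l-P_j)$ and using~\eqref{eq:product}, we also find $|\rho|\lesssim_\Lambda L^{-1}\mu\delta_j$. Hence, on $T$ and for $j\in J$,
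\begin{align}\label{eq:rho}
 |\rho|_j\lesssim_\Lambda L^{-1},\qquad|a_i\cdot\rho_j|\lesssim_\Lambda L^{-1}\chi_j\delta_j\quad(i\in A_T).
\end{align}
If $L$ is large in terms of $\Lambda$, then~\eqref{eq:margin} and~\eqref{eq:rho} show, term by term, that
\begin{align*}
 \ell_i(v_h)&=\sum_{j\in J}\bigl(\chi_j\ell_i(Q_j)+a_i\cdot\rho_j\bigr)\ge0&&(i\in A_T),\\
 \ell_i(v_h)&=\sum_{j\in J}\chi_j\bigl(\ell_i(Q_j)+a_i\cdot\rho\bigr)\ge\tfrac12\sum_{j\in J}\chi_j\ell_i(Q_j)&&(i\notin A_T).
\end{align*}
Thus $v_h\in\Ss^p_\ad(\Tt_h)$. Moreover, $\ell_i(v_h)\ge\frac12\ell_i(Q_j)$ on $B_j^0$ for $i\notin A_j$.

Next we redistribute $\rho$. Let $\Pi_T$ be the orthogonal projection onto $\bigcap_{j\in J}V_j$, and define on $T$
\[
 \widetilde\rho_j:=(1-\Pi_T)\rho_j+\chi_j\Pi_T\rho .
\]
These functions are $V_j$-valued and sum to $\rho$. By~\eqref{eq:rho}, $|(1-\Pi_T)\rho_l|\lesssim_\Lambda L^{-1}\delta_j$ for $j,l\in J$. Since $\Pi_T\rho=\rho-\sum_l(1-\Pi_T)\rho_l$, we get $|\widetilde\rho_j|_j\le1$ for large $L$.

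\emph{Step 5: The free directions.}
We have
\[
 u-v_h=\sum_j\chi_j(u_j^\perp-q_j-z_j)+\sum_jg_j,\qquad
 g_j:=\chi_j\bigl(\Pi_j(u-\bar u_j)+z_j-R_j\bigr)-\widetilde\rho_j .
\]
The function $g_j$ is $V_j$-valued, vanishes outside $\omega_j$, and satisfies $|g_j|_j\lesssim1$.

There is a ball $B_j'\subset B_j^0$ of radius $\simeq H$ on which $\ell_i(Q_j)\gtrsim\sigma_{ij}$ for all $i\notin A_j$. This follows from equivalence of norms on polynomials and Markov's inequality, applied to one index $i$ after another. Let $\zeta\ge0$ be a scaled bump function on $\frac12B_j'$. On $\PP_p$, the bilinear form $(I_h(\zeta\pi),\pi')_\Omega$ is a perturbation of relative size $\OO(L^{-1})$ of the positive definite form $(\zeta\pi,\pi')_\Omega$. For large $L$ we thus obtain a linear map $g\mapsto b=I_h(\zeta\pi)$, acting on bounded functions that vanish outside $\omega_j$, with
\[
 g-b\perp\PP_p,\qquad\operatorname{supp}b\subset B_j',\qquad|b|+H|\nabla b|\lesssim\sup|g| .
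\]
Applied componentwise to $g_j$, it gives a $V_j$-valued function $b_j$ with $|b_j|_j\lesssim1$. In particular, $|a_i\cdot b_j|\lesssim\sigma_{ij}/\Lambda$ for $i\notin A_j$, whereas $\ell_i(v_h)\gtrsim\sigma_{ij}$ on $B_j'$. We now fix $\Lambda$ so large that $\ell_i(v_h+b_j)\ge0$ on $B'_j$, and then we fix $L$. The balls $B_j'$ are disjoint and $a_i\cdot\gamma_j\ge0$, so
\[
 w_h:=v_h+\sum_j(b_j+\gamma_j)\in\Ss^p_\ad(\Tt_h).
\]
From~\eqref{eq:normal} and the orthogonality of $g_j-b_j$ we obtain
\[
 (u-w_h,\phi)_\Omega\lesssim\sum_jH^{d/2}\eps_j\bigl(\eta_j+\mu E_{p,j}(\phi)\bigr).
\]
With~\eqref{eq:sum} and~\eqref{eq:bh}, this proves~\eqref{eq:onesided}. On each element $T$, with $j\in J$, we have
\[
 u-v_h=(u-P_j)+(P_j-I_hP_j)-\sum_{l\in J}I_h\bigl(\chi_l(Q_l-P_j)\bigr).
\]
The $W^{1,\infty}$ stability of $I_h$, the bounds for $b_j$ and $\gamma_j$, and~\eqref{eq:sum} now give~\eqref{eq:upper:pos}.

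\emph{Step 6: Removing the dependence on $\phi$.}
Let $W$ be the set of all $w_h\in\Ss^p_\ad(\Tt_h)$ which satisfy~\eqref{eq:upper:pos} with the constant just obtained. It is nonempty, convex, compact and independent of $\phi$. Separation in the Hilbert space $H^{-s}(\Omega)^m$ and density give
\[
 \min_{w_h\in W}\norm{u-w_h}{H^{-s}(\Omega)}=\sup_\phi\min_{w_h\in W}(u-w_h,\phi)_\Omega ,
\]
where $\phi$ ranges over the test functions considered above. Hence~\eqref{eq:onesided} implies~\eqref{eq:upper:neg}.
\end{proof}

\subsection{The lower bound}
\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
Write $x=(x_1,x')$ and $\xi:=x_1-\frac12$. Since $n$ is odd, $\{|\xi|\le h/2\}$ is a layer of elements. Take $\zeta\in C_c^\infty(-1,1)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-\frac12,\frac12]$. For $J\ge1$ with $2^J\le n$, set $\Theta(\xi):=\sum_{i=1}^J\zeta(2^i\xi)$. Then $\Theta=J$ on the layer, and
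\begin{align}\label{eq:Theta}
 \norm{\xi\Theta}{H^{3/2}(\R)}+\norm{\xi^2\Theta}{H^{5/2}(\R)}\lesssim J^{1/2},\qquad h^2\norm{\Theta}{H^{5/2}(\R)}\lesssim1 .
\end{align}
The second bound follows from the triangle inequality. For the first, let $\alpha\in\{1,2\}$ and $\vartheta:=\xi^\alpha\zeta$. It suffices to note that
\[
 |\omega|^{\alpha+1}|\widehat{\xi^\alpha\Theta}(\omega)|\le\sum_{i=1}^J|2^{-i}\omega|^{\alpha+1}|\widehat\vartheta(2^{-i}\omega)|\lesssim\min\{|\omega|,1,2^J/|\omega|\},
\]
and to integrate the square against $d\omega/|\omega|$. We also fix $\zeta_1,\zeta_2\in C_c^\infty((0,1)^{d-1})$ with values in $[0,1]$, such that $\zeta_2=1$ on some open set and $\zeta_1=1$ near $\operatorname{supp}\zeta_2$. For $d=1$, both equal one. Below, $\eps>0$ is a small constant independent of $n$ and $J$.

\emph{Cones.} Choose $y_0,y_1\in K$ and an affine function $\ell\ge0$ on $K$ with $\ell(y_0)=0$ and $\ell(y_1)=1$. Set
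\[
 u:=y_0+\zeta\bigl(\xi/(\eps h)\bigr)(y_1-y_0),\qquad\psi:=\Theta(\xi)\bigl(\xi^2\zeta_1(x')-\eps h^2\zeta_2(x')\bigr).
\]
For $\eps\le\frac14$ and large $n$, the function $\psi$ can be negative only on elements $T$ of the layer on which $\zeta_1=1$. On such an element, $\int_T\xi^2g\gtrsim h^2\int_Tg$ for all nonnegative $g\in\PP_p$. Hence $(\ell(w_h),\psi)_{\Omega_0}\ge0$ for small $\eps$. On the other hand, $(\ell(u),\psi)_{\Omega_0}\le Jh^3(2\eps^3-\eps^2\int\zeta_2)$. With $\phi:=\psi\nabla\ell$, we obtain $(w_h-u,\phi)_{\Omega_0}\gtrsim Jh^3$.

\emph{Other polyhedra.} After factoring out the lines contained in $K$, the polyhedron has at least two vertices, and hence a bounded edge $[y_0,y_1]$. Choose affine functions $\lambda$ and $\ell$ on the quotient such that $\lambda(y_0)=0$ and $\lambda(y_1)=1$, while $\ell$ is nonnegative on the polyhedron and vanishes there exactly on the edge. For large $C$, the functions $\lambda_0:=\lambda+C\ell$ and $\lambda_1:=1-\lambda+C\ell$ are nonnegative on $K$, as one checks on the finitely many vertices and extreme rays. Also, $\lambda_0+\lambda_1\ge1$ on $K$.

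Let $g:\R\to[0,1]$ be smooth with $g=0$ on $(-\infty,-1]$ and $g=1$ on $[1,\infty)$. Set
\[
 u:=y_0+g\bigl(\xi/(\eps h)\bigr)(y_1-y_0),\qquad\psi:=\xi\Theta(\xi)\zeta_2(x').
\]
Since $|\psi|\le1$, there is $\psi_0\in C_c^\infty(\Omega_0)$, independent of $J$, with $\psi_0\ge|\psi|$. For $y\in K$ we have
\[
 \Phi(x,y):=\psi_0\bigl(\lambda_0(y)+\lambda_1(y)-1\bigr)-\psi\lambda_0(y)+\psi_+\ \ge\ (-\psi)_+\lambda_0(y)+\psi_+\lambda_1(y),
\]
with equality on the edge. Hence $\int\Phi(x,u)\lesssim J\eps^2h^2$. The plane $\xi=0$ cuts every element $T$ of the layer into two parts of comparable volume. Where $\zeta_2=1$ on $T$, equivalence of norms on $\PP_p$ therefore gives
\[
 \int_T\Phi(x,w_h)\gtrsim Jh\int_T\bigl(\lambda_0(w_h)+\lambda_1(w_h)\bigr)\ge Jh|T| .
\]
The function $\Phi$ is affine in $y$, with gradient $\phi:=\psi_0\nabla(\lambda_0+\lambda_1)-\psi\nabla\lambda_0$. For small $\eps$ we conclude that $(w_h-u,\phi)_{\Omega_0}\gtrsim Jh^2$.

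In both cases $\norm{u}{H^k(\Omega_0)}\lesssim h^{1/2-k}$, so that $(w_h-u,\phi)_{\Omega_0}\gtrsim Jh^{k+s_*}\norm{u}{H^k(\Omega_0)}$. For $J=1$, the test function is bounded in every $H^s(\R^d)$. For $J\simeq|\log h|$, we have $\norm{\phi}{H^{s_*}(\R^d)}\lesssim J^{1/2}$ by~\eqref{eq:Theta}. This proves both estimates.
\end{proof}

\section{Analysis of general convex constraints}
In this section $k:=p+1$, the number $s\in(0,k]$ is fixed, and norms are taken over $\Omega_0$. We refer to~\cite{RW} for standard facts on convex sets, subgradients and set convergence.

\subsection{Reduction to periodic functions}
We say that $K$ has \emph{property $\PM$} if, for every smooth $\mathbb Z^d$-periodic $u$ with values in $K$ and every $n$, there is $w\in\Pp^p_\ad(\Uu_n)$ with
\[
 \int_{\Omega_0}w=\int_{\Omega_0}u,\qquad\norm{u-w}{L_2}+n^s\norm{u-w}{H^{-k}}\le Mn^{-k}|u|_{H^k}.
\]
This property is inherited in the following situations.
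\begin{itemize}
\item It passes to invertible affine images, with $M$ multiplied by the condition number.
\item It passes to exposed faces, since a $K$-valued function whose mean lies in such a face has all its values there.
\item It passes to the orthogonal projection of $K$ along the lines contained in $K$.
\item It passes to a closed convex cone $\mathcal C$ if $K$ coincides with $y+\mathcal C$ near a point $y$. To see this, apply it to $y+\eps u$ and use $K\subset y+\mathcal C$.
\end{itemize}

\begin{lemma}\label{lem:periodic}
If~\eqref{eq:main} holds on the meshes $\Uu_n$ for smooth $u$, with $\Pp^p_\ad$ in place of $\Ss^p_\ad$, then $K$ has property $\PM$ for some $M$.
\end{lemma}
\begin{proof}
We first show that a minimizer $w_h$ in~\eqref{eq:main} satisfies $\norm{u-w_h}{L_2}\lesssim h^k\norm{u}{H^k}$. Let $b\ge0$ be a sum of scaled smooth bumps, one compactly supported in each element. Let $\Pi u$ be the $b$-weighted $L_2$ projection onto $\Pp^p(\Uu_n)^m$, and set $v:=\Pi u-w_h$. Since $\norm{bv}{H^s(\R^d)}\lesssim h^{-s}\norm{v}{L_2}$, we have
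\[
 \norm{v}{L_2}^2\lesssim(v,bv)_{\Omega_0}=(u-w_h,bv)_{\Omega_0}\lesssim h^k\norm{u}{H^k}\norm{v}{L_2}.
\]
The claim follows from $\norm{u-\Pi u}{L_2}\lesssim h^k\norm{u}{H^k}$.

Now let $u$ be periodic and fix $n$. For integers $N\to\infty$, let $w_N$ be the minimizer on $\Uu_{nN}$ for $u_N:=u(N\,\cdot)$. Then
\[
 \norm{u_N-w_N}{L_2}+(nN)^s\norm{u_N-w_N}{H^{-s}}\lesssim n^{-k}\bigl(|u|_{H^k}+o(1)\bigr).
\]
Take $0\le\zeta\in C_c^\infty(\Omega_0)$ with integral one. For $\nu\in\{0,\dots,N-1\}^d$, let $c_\nu\lesssim N^{-d}$ be its integral over the cube $(\Omega_0+\nu)/N$. Define
\[
 \bar w_N(x):=\sum_\nu c_\nu w_N\bigl((x+\nu)/N\bigr)\in\Pp^p_\ad(\Uu_n).
\]
Jensen's inequality gives $\norm{u-\bar w_N}{L_2}\lesssim\norm{u_N-w_N}{L_2}$. Moreover, $(u-\bar w_N,\phi)_{\Omega_0}=(u_N-w_N,\phi_N)_{\Omega_0}$, where $\phi_N(x):=N^dc_\nu\phi(Nx-\nu)$ on the cube with index $\nu$. For $\phi\in C_c^\infty(\Omega_0)^m$, interpolation yields $\norm{\phi_N}{H^s(\R^d)}\lesssim N^s\norm{\phi}{H^k(\R^d)}$. For constant $\phi$ we have $\phi_N=\zeta\phi+\OO(1/N)$, so that $\int(u-\bar w_N)\to0$. Any accumulation point of $\bar w_N$ has the required properties.
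\end{proof}

\subsection{Anisotropic blow-up}
Let $m\ge2$, and write points of $\R^m$ as $(y,z)\in\R^{m-1}\times\R$. Sets converge in the sense of Painlev\'e--Kuratowski. Every sequence of closed convex sets containing $0$ has a convergent subsequence, along which the nearest point projections converge locally uniformly.

\begin{lemma}\label{lem:blowup}
Let $K_j\subset\{z\ge0\}$ be closed convex sets which contain $0$ and have property $\PM$. Let $0<\theta_j\to0$, and suppose that $\widehat K_j:=\{(y,z)\mid(y,\theta_jz)\in K_j\}$ converges to $\widehat K$. Let $D$ be the projection of $\widehat K$ onto $\R^{m-1}$, and set $f(y):=\min\{z\mid(y,z)\in\widehat K\}$ for $y\in D$. Then $f$ is affine, and $D$ is closed and has property $\PM$.
\end{lemma}
\begin{proof}
Let $y$ be a smooth periodic function with values in the relative interior $\operatorname{ri}D$, and fix $n$. Project the continuous function $(y,f(y))$ onto $\widehat K_j$ and convolve it with a nonnegative mollifier $\varphi_\eps$. The result $(y_j,z_j)$ has values in $\widehat K_j$ and converges in $C^k$ to $\varphi_\eps*(y,f(y))$. In particular, $|(y_j,\theta_jz_j)|_{H^k}\to|\varphi_\eps*y|_{H^k}\le|y|_{H^k}$.

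Property $\PM$ provides an approximation $(Y_j,\theta_jZ_j)$ of $(y_j,\theta_jz_j)$. The functions $Y_j$ are bounded, and so are the $Z_j$, because they are nonnegative piecewise polynomials with bounded means. Letting $j\to\infty$ and then $\eps\to0$, we obtain a piecewise polynomial $(Y,Z)$ on $\Uu_n$ with values in $\widehat K$ and
\begin{align}\label{eq:limit}
 \int Y=\int y,\qquad\int Z=\int f(y),\qquad\norm{y-Y}{L_2}+n^s\norm{y-Y}{H^{-k}}\le Mn^{-k}|y|_{H^k}.
\end{align}
Let $\sigma(x)$ be the subgradient of least norm of $f$ at $y(x)$. This function is bounded and measurable, and convexity gives
\[
 G:=Z-f(y)-\sigma\cdot(Y-y)\ge0 .
\]
By~\eqref{eq:limit}, $n^k(Y-y)$ converges weakly to zero in $L_2$ as $n\to\infty$. Therefore $\norm{G}{L_1}=-\int\sigma\cdot(Y-y)=o(n^{-k})$.

Suppose that $y$ is a polynomial of degree at most $p$ near a closed cube $\Omega'\subset\Omega_0$. Let $d_n(\cdot)$ denote the $L_1(\Omega')$ distance to $\Pp^p(\Uu_n)$, and let $\sigma_n$ be the elementwise mean of $\sigma$. On $\Omega'$, the function $Z-\sigma_n\cdot(Y-y)$ is a piecewise polynomial of degree at most $p$. Hence
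\begin{align}\label{eq:dn}
 d_n(f(y))\le\norm{G}{L_1(\Omega')}+\norm{\sigma-\sigma_n}{L_2}\norm{Y-y}{L_2},
\end{align}
and this is $o(n^{-k})$. The same holds for all small translates of $y$, with a uniform bound $\OO(n^{-k})$. Since $d_n$ is a seminorm, dominated convergence shows $d_n(\varphi_\eps*f(y))=o(n^{-k})$ for small $\eps$. By Taylor expansion, a smooth function $g$ with $D^kg\not\equiv0$ on $\Omega'$ has $d_n(g)\gtrsim n^{-k}$. Thus $f(y)$ is a polynomial of degree at most $p$ on $\Omega'$.

For $y_0,y_1\in\operatorname{ri}D$, put $F(\tau):=f(y_0+\tau(y_1-y_0))$. We apply the preceding argument to periodic functions with values in $[y_0,y_1]$ which equal $y_0+x_1(y_1-y_0)$, respectively $y_0+x_1^p(y_1-y_0)$, near $\Omega'$. As $\Omega'$ is arbitrary, both $F(\tau)$ and $F(\tau^p)$ are polynomials of degree at most $p$ on $(0,1)$. Hence $F$ is affine, and $f$ agrees on $\operatorname{ri}D$ with an affine function $f_0$.

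Since $\widehat K$ is closed, it contains the graph of $f_0$ over $\overline D$. Thus $D$ is closed and $f\le f_0$. Convexity along segments ending in $\operatorname{ri}D$ gives $f=f_0$. Finally,~\eqref{eq:limit} is property $\PM$ for functions with values in $\operatorname{ri}D$. It extends to $D$-valued functions by contracting them towards a point of $\operatorname{ri}D$ and passing to the limit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Let $f$ be the smooth function whose graph lies in $\partial K$, and choose a segment on which it is not affine. As above, there is a polynomial $y$ of degree at most $p$, with values in this segment, such that $D^k(f(y))\not\equiv0$ on some closed cube $\Omega'\subset\Omega_0$. Set $u:=(y,f(y))$, $\sigma:=\nabla f(y)$ and $\phi:=\psi_0\,(-\sigma,1)$, where $0\le\psi_0\in C_c^\infty(\Omega_0)$ equals one on $\Omega'$. For $w_h=(Y,Z)$ we have $G=(-\sigma,1)\cdot(w_h-u)\ge0$. Hence~\eqref{eq:dn} gives $h^k\lesssim(w_h-u,\phi)_{\Omega_0}+\OO(h^{k+1})$.
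\end{proof}

We draw two geometric consequences from Lemma~\ref{lem:blowup}.

\begin{lemma}\label{lem:flat}
Suppose that $K\subset\R^m$ has interior points and property $\PM$. Then there is $\theta\in(0,1)$ such that every connected, relatively open subset of $\partial K$ whose outer unit normals form a set of diameter less than $\theta$ lies in a hyperplane.
\end{lemma}
\begin{proof}
Suppose not. Then for every $j$ we find a boundary point near which, after a rigid motion, $K$ is the epigraph of a convex function $F$ with Lipschitz constant at most $1/j$ that is not affine in any neighbourhood of $0$. For $x$ near $0$, let $a_x$ be an affine function supporting $F$ at $x$, and let $\omega(x,\varrho)$ be the maximum of $F-a_x$ on $\overline B(x,\varrho)$.

If $\omega(x,2\varrho)\ge8\omega(x,\varrho)$ for all small $x$ and $\varrho$, then $\omega(x,\varrho)=\OO(\varrho^3)$ uniformly. The second difference quotients of $F$ would then tend to zero uniformly, and $F$ would be affine near $0$. Hence $\omega(x,2\varrho)<8\omega(x,\varrho)$ for some small $x$ and $\varrho$.

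Let $K_j$ be the image of $K$ under $(y,z)\mapsto(y-x,z-a_x(y))/\varrho$, and set $\theta_j:=\omega(x,\varrho)/\varrho\in(0,2/j]$. These maps have bounded condition numbers, so Lemma~\ref{lem:blowup} applies along a subsequence. Over $B(0,2)$, the lower boundary of $\widehat K_j$ is a convex function $f_j$ with $0\le f_j\le8$, $f_j(0)=0$, and maximum one on $\overline B(0,1)$. These properties pass to the locally uniform limit $f$, which therefore is not affine. This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:cone}
For every $m\ge1$ and $M$ there is $\beta'>0$ with the following property. If a closed convex cone $\mathcal C\subset\R^m$ with apex $0$ contains no line and has property $\PM$, then its polar cone contains a ball of radius $\beta'$ centred at a unit vector.
\end{lemma}
\begin{proof}
We first show, by induction on $m$, that $|v+v'|\ge\beta_m>0$ for all unit vectors $v,v'\in\mathcal C$. Clearly $\beta_1=2$ works. Suppose that the claim fails in dimension $m$ for a sequence of cones $\mathcal C_j$. After a rotation, the last coordinate $z$ is positive on $\mathcal C_j\setminus\{0\}$. Then
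\[
 \theta_j:=\min\bigl\{z(v)+z(v')\mid v,v'\in\mathcal C_j,\ |v|=|v'|=1,\ |v+v'|\le\beta_{m-1}/2\bigr\}
\]
is positive and tends to zero. Lemma~\ref{lem:blowup} gives a closed cone $D\subset\R^{m-1}$ with property $\PM$, and an affine $f\ge0$ on $D$ with $f(0)=0$. The minimizing pairs accumulate at unit vectors $y,y'\in D$ with $|y+y'|\le\beta_{m-1}/2$. By the induction hypothesis, $D$ contains a line $\R e$ with $|e|=1$, and then $f(\pm e)=0$. Hence $\mathcal C_j$ contains points $(\pm e+o(1),o(\theta_j))$. After normalization, they contradict the definition of $\theta_j$.

It follows that $|v+v'|\ge\frac12\beta_m|v|$ for all $v,v'\in\mathcal C$. By Carath\'eodory's theorem, the convex hull of the unit vectors in $\mathcal C$ has distance at least $\beta':=\beta_m/(2m+2)$ from $0$. Thus there is a unit vector $\nu$ with $\nu\cdot v\ge\beta'|v|$ on $\mathcal C$, and the ball $B(-\nu,\beta')$ lies in the polar cone.
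\end{proof}

\subsection{Polyhedrality}
\begin{lemma}\label{lem:poly}
A closed convex set with property $\PM$ is a polyhedron.
\end{lemma}
\begin{proof}
We use induction on the dimension of $K$. Dimensions $0$ and $1$ are trivial. By the inheritance rules, we may assume that $K\subset\R^m$ contains no line, has $0$ as an interior point, and that $m\ge2$. The facets of $K$, that is, its faces of dimension $m-1$, are polyhedra by the induction hypothesis. We write them as $F_v=K\cap\{v\cdot y=1\}$, where $v$ ranges over a bounded set $\mathcal V$ and $v\cdot y\le1$ on $K$.

Points with a unique outer normal are dense in $\partial K$. By upper semicontinuity of the normals and Lemma~\ref{lem:flat}, each of them lies in a facet. Hence the facets are dense in $\partial K$.

\emph{Step 1: Neighbouring facets.}
Let $G$ be an $(m-2)$-dimensional face of $F_v$, and let $x\in\operatorname{ri}G$. Near $x$, we represent $K$ as the epigraph of a convex function and subtract the affine function which describes $F_v$. In suitable coordinates centred at $x$, we obtain a convex function $F$ with $F=0$ for $y_1\le0$ and $F>0$ for $y_1>0$. At all points with $y_1=0$, its subdifferential is the same interval $[0,\alpha]e_1$. By monotonicity, subgradients at points with $y_1>0$ have first component at least $\alpha$. By upper semicontinuity, they tend to $\alpha e_1$ as $y\to0$. Lemma~\ref{lem:flat} shows that $F=\alpha(y_1)_+$ near $0$, with $\alpha>0$.

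Thus $G$ lies in exactly one other facet $F_{v'}$, and we call $v'$ a \emph{neighbour} of $v$. This relation is symmetric. Lemma~\ref{lem:flat}, applied to a neighbourhood of $x$, shows that the two unit normals have distance at least $\theta$. Hence
\begin{align}\label{eq:angle}
 |v'-v|\ge\tfrac12\theta|v| .
\end{align}
Each $v$ has finitely many neighbours $v_1,\dots,v_q$, and the inequalities $v_i\cdot y\le1$ describe $F_v$ within its hyperplane.

\emph{Step 2: The facets are locally finite.}
Call $v\in\mathcal V$ \emph{isolated} if no other $v'\in\mathcal V$ satisfies $|v'-v|\le\theta^2|v|/16$. Suppose that such a $v'$ exists, and put $v_0:=0$. Since $v'\cdot y\le1$ on $F_v$, the affine Farkas lemma gives
\[
 1-v'\cdot y=\sum_{i=0}^q\alpha_i(1-v_i\cdot y)+(1-\alpha)(1-v\cdot y),\qquad\alpha_i\ge0,\quad\alpha:=\sum_{i=0}^q\alpha_i .
\]
If $\alpha\le1$, every term on the right vanishes on $F_{v'}$. Then $v'$ equals $v$ or a neighbour of $v$, which is excluded by~\eqref{eq:angle}. Hence $\alpha>1$. Using $\sum_i\alpha_i(v_i-v)=v'-v$ and~\eqref{eq:angle}, which also holds for $v_0$, we find
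\[
 \sum_{i=0}^q\frac{\alpha_i}\alpha|v_i|^2=|v|^2+\frac2\alpha\,v\cdot(v'-v)+\sum_{i=0}^q\frac{\alpha_i}\alpha|v_i-v|^2\ge\Bigl(1+\frac{\theta^2}8\Bigr)|v|^2 .
\]
Therefore every nonisolated $v$ has a neighbour with $|v_i|^2\ge(1+\theta^2/8)|v|^2$.

Fix $\varrho>0$. Since $\mathcal V$ is bounded, only finitely many isolated elements have norm at least $\varrho$. Every $v$ with $|v|\ge\varrho$ is joined to one of them by a chain of neighbours of bounded length. As each element has finitely many neighbours, the set $\{v\in\mathcal V\mid|v|\ge\varrho\}$ is finite. It contains every $v$ for which $F_v$ meets $B(0,1/\varrho)$. The facets are thus locally finite. Being dense, they cover $\partial K$. Consequently, $K=\{y\mid v\cdot y\le1\text{ for all }v\in\mathcal V\}$, and $K$ coincides with a cone near each of its points.

\emph{Step 3: There are finitely many facets.}
At an extreme point, this cone contains no line, so Lemma~\ref{lem:cone} applies. Normal cones at distinct points have disjoint interiors. Hence $K$ has finitely many extreme points. Every facet is a polyhedron without lines, and therefore contains one of them. By local finiteness, $\mathcal V$ is finite.
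\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $0<s<s_*(K)$, then $K$ is a polyhedron, and~\eqref{eq:main} is Theorem~\ref{thm:upper} with $k=p+1$ and $t=s$. If $K$ is a polyhedron and $s\ge s_*(K)$, then Theorem~\ref{thm:lower}(i) with $k=p+1$ shows that the constant in~\eqref{eq:main} is unbounded as $h\to0$. If $K$ is not a polyhedron, the estimate fails by Lemmas~\ref{lem:periodic} and~\ref{lem:poly}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BCF} G.~R. Barrenechea and T.~Chaumont-Frelet. An Aubin--Nitsche lemma for a positivity-preserving finite element method. arXiv:2606.21560, 2026.
\bibitem{Bea} R.~K. Beatson. Restricted range approximation by splines and variational inequalities. \emph{SIAM J. Numer. Anal.}, 19:372--380, 1982.
\bibitem{BM} G.~Bourdaud and Y.~Meyer. Fonctions qui op\`erent sur les espaces de Sobolev. \emph{J. Funct. Anal.}, 97:351--360, 1991.
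\bibitem{Car} C.~Carstensen. Quasi-interpolation and a posteriori error analysis in finite element methods. \emph{M2AN Math. Model. Numer. Anal.}, 33:1187--1202, 1999.
\bibitem{Des} B.~Despr\'es. Polynomials with bounds and numerical approximation. \emph{Numer. Algorithms}, 76:829--859, 2017.
\bibitem{DH} G.~Drouet and P.~Hild. Optimal convergence for discrete variational inequalities modelling Signorini contact in 2D and 3D without additional assumptions on the unknown contact set. \emph{SIAM J. Numer. Anal.}, 53:1488--1507, 2015.
\bibitem{Falk} R.~S. Falk. Error estimates for the approximation of a class of variational inequalities. \emph{Math. Comp.}, 28:963--971, 1974.
\bibitem{GS} T.~Gudi and R.~C. Sau. Finite element analysis of the constrained Dirichlet boundary control problem governed by the diffusion problem. \emph{ESAIM Control Optim. Calc. Var.}, 26, 2020.
\bibitem{JL} Y.~Jiang and H.~Liu. An invariant-region-preserving limiter for DG schemes to isentropic Euler equations. arXiv:1804.08825, 2018.
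\bibitem{Kar} M.~Karkulik. A finite element method for elliptic Dirichlet boundary control problems. arXiv:1811.09251, 2018.
\bibitem{KS} R.~C. Kirby and D.~Shapero. High-order bounds-satisfying approximation of partial differential equations via finite element variational inequalities. arXiv:2311.05880, 2023.
\bibitem{LO} X.-D. Liu and S.~Osher. Nonoscillatory high order accurate self-similar maximum principle satisfying shock capturing schemes~I. \emph{SIAM J. Numer. Anal.}, 33:760--779, 1996.
\bibitem{NW} R.~H. Nochetto and L.~B. Wahlbin. Positivity preserving finite element approximation. \emph{Math. Comp.}, 71:1405--1419, 2002.
\bibitem{OPS} G.~Of, T.~X. Phan, and O.~Steinbach. An energy space finite element approach for elliptic Dirichlet boundary control problems. \emph{Numer. Math.}, 129:723--748, 2015.
\bibitem{Osw} P.~Oswald. On the boundedness of the mapping $f\to|f|$ in Besov spaces. \emph{Comment. Math. Univ. Carolin.}, 33:57--66, 1992.
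\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, Berlin, 1998.
\bibitem{WW} D.~W. Walkup and R.~J.-B. Wets. A Lipschitzian characterization of convex polyhedra. \emph{Proc. Amer. Math. Soc.}, 23:167--173, 1969.
\bibitem{WZS} K.~Wu, X.~Zhang, and C.-W. Shu. High order numerical methods preserving invariant domain for hyperbolic and related systems. arXiv:2512.09116, 2025.
\bibitem{Zha} X.~Zhang. On positivity-preserving high order discontinuous Galerkin schemes for compressible Navier--Stokes equations. \emph{J. Comput. Phys.}, 328:301--343, 2017.
\bibitem{ZS} X.~Zhang and C.-W. Shu. On maximum-principle-satisfying high order schemes for scalar conservation laws. \emph{J. Comput. Phys.}, 229:3091--3120, 2010.
\end{thebibliography}
\end{document}
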